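# A short proof of global convergence for the approximate Bregman proximal gradient algorithm with variable metric Armijo line search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fujiki, Takahashi, and Takeda proved that, under the Kurdyka–Łojasiewicz (KL) property, their approximate Bregman proximal gradient algorithm with variable metric Armijo line search generates a sequence of finite length that converges to a stationary point. We give a short, self-contained proof of this theorem. After a square root is added to the desingularizing function, the length of each step is bounded by one term of a telescoping series. This removes the usual recursion between consecutive steps. Neither the uniformized KL property nor the continuity of the subproblem solution is needed. The proof uses only one interior accumulation point at which the KL property holds. It also gives the convergence rates, and it covers the original approximate Bregman proximal gradient algorithm with a nonsmooth term.

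## 1 Introduction

This paper concerns the composite problem

$$
\min_{x\in\operatorname{cl}C}\ \Psi(x):=f(x)+g(x), \tag{1.1}
$$

in which $C\subset\mathbb R^n$ is nonempty, open, and convex, $f$ is smooth on $C$ but may be nonconvex, and $g$ is convex but may be nonsmooth.

The Bregman proximal gradient algorithm of Bolte et al. [1] handles (1.1) without a global Lipschitz constant for $\nabla f$. To simplify its subproblems, Takahashi and Takeda [2] replaced the Bregman distance by a quadratic approximation. For the resulting approximate Bregman proximal gradient algorithm (ABPG), they proved convergence of the whole sequence when $g\equiv0$. Fujiki et al. [3] introduced a variant with a variable metric Armijo line search (ABPG-VMA), which moves to the better of the line search point and the subproblem solution $y^k$. Their main theorem [3, Theorem 4.9] allows $g\not\equiv0$. It states that, under the Kurdyka–Łojasiewicz (KL) property, the iterates $x^k$ have finite length and converge to a stationary point.

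The proof in [3] first shows that the subproblem solution depends continuously on the current point, in order to enclose all $x^k$ and $y^k$ in a compact convex subset of $C$. It then studies the set of accumulation points and applies the uniformized KL property [4, Lemma 6] to it. Finally, it derives and sums a recursion

$$
2\|x^{k+1}-x^k\|\le\|x^k-x^{k-1}\|+c\,\bigl(\psi(r_k)-\psi(r_{k+1})\bigr), \tag{1.2}
$$

where $r_k=\Psi(x^k)-\lim_j\Psi(x^j)$ and $\psi$ is a desingularizing function. The closest earlier result is due to Bonettini et al. [5, Theorem 1 and Corollary 1], who assume a globally Lipschitz gradient and uniformly bounded metrics. Following Attouch et al. [6], they work at one accumulation point and combine (1.2) with a joint induction on $x^k$, $y^{k-1}$, and the partial sums of the step lengths. The abstract theorems in [1, 6] do not apply directly, because they require a small subgradient at $x^{k+1}$, whereas the algorithm supplies one at $y^k$. More elaborate frameworks admit surrogate functions [7] or approximate subgradients [8].

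Two steps appear in (1.2) because of a mismatch of indices. The KL inequality at $y^k$ relates the $k$th step to $\psi'(r_{k+1})$, while telescoping by concavity requires $\psi'(r_k)$. We remove the mismatch by noting that one of the two summands in

$$
r_k=(r_k-r_{k+1})+r_{k+1}
$$

is at least $r_k/2$. If it is the first, the decrease is so large that the KL inequality is unnecessary. If it is the second, then $\psi'(r_{k+1})\le\psi'(r_k/2)$. In both cases we obtain, for a constant $b$,

$$
\|x^{k+1}-x^k\|\le b^2\bigl(\chi(r_k)-\chi(r_{k+1})\bigr),\qquad \chi(s):=2\psi(s/2)+2\sqrt{2s}.
$$

This one inequality keeps the iterates near an accumulation point and bounds their total length.

The ingredients have precedents. One-step telescoping is Łojasiewicz's argument, in the discrete form that Absil et al. [9] gave for smooth descent methods. Jia et al. [10] avoid global Lipschitz assumptions by working near one accumulation point. The construction of $\chi$ is an instance of the separable sum rule for the KL property [8, 11, 12], as explained after Lemma 2.2. Our contribution is to use this rule to align the indices, so that the one-step argument applies to ABPG-VMA. We prove the instance we need, and we quote only textbook facts of convex and variational analysis.

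Section 2 collects these facts and proves the inequality for $\chi$. Section 3 recalls the algorithm. Section 4 proves the theorem and then derives the rates and the extension to ABPG. Section 5 concludes.

**Notation.** The Euclidean norm and the induced matrix norm are both written $\|\cdot\|$. The closed ball of radius $\rho$ about $x$ is $B(x,\rho)$, and $\operatorname{dist}(0,S):=\inf_{w\in S}\|w\|$. A function is level-bounded if all its sublevel sets are bounded.

## 2 Preliminaries

### 2.1 Subdifferentials

Let $f,g:\mathbb R^n\to(-\infty,+\infty]$ be proper and lower semicontinuous, with $f$ of class $\mathcal C^1$ on $C$, and with $g$ convex on $\mathbb R^n$ and finite on $C$. The symbol $\partial$ denotes the limiting subdifferential [13, Definition 8.3]. For $g$ it is the subdifferential of convex analysis, whose graph is closed. A convex function is continuous and subdifferentiable on the interior of its domain. Hence $\Psi$ is continuous on $C$, and by [13, Exercise 8.8(c)],

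$$
\partial\Psi(x)=\nabla f(x)+\partial g(x)\neq\emptyset\qquad(x\in C). \tag{2.1}
$$

We call $x\in C$ *stationary* if $0\in\partial\Psi(x)$. We also use the descent lemma: if $\nabla f$ is $L$-Lipschitz on the segment $[x,u]\subset C$, then

$$
|f(u)-f(x)-\langle\nabla f(x),u-x\rangle|\le\tfrac L2\|u-x\|^2. \tag{2.2}
$$

### 2.2 Kurdyka–Łojasiewicz Property

**Definition 2.1** (KL property [14]). The function $\Psi$ has the *KL property* at a point $\bar x$ with $\partial\Psi(\bar x)\ne\emptyset$ if there are a neighborhood $U$ of $\bar x$, a number $v\in(0,+\infty]$, and a continuous concave function $\psi:[0,v)\to[0,\infty)$ with the following properties. We have $\psi(0)=0$, the function $\psi$ is $\mathcal C^1$ with $\psi'>0$ on $(0,v)$, and

$$
\psi'\bigl(\Psi(y)-\Psi(\bar x)\bigr)\operatorname{dist}\bigl(0,\partial\Psi(y)\bigr)\ge1 \tag{2.3}
$$

for all $y\in U$ with $0<\Psi(y)-\Psi(\bar x)<v$. If this holds at every such $\bar x$, then $\Psi$ is a *KL function*.

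Given $\psi$, we set

$$
\chi(s):=2\psi(s/2)+2\sqrt{2s},\qquad\text{so that}\qquad \chi'(s)=\psi'(s/2)+\sqrt{2/s}.
$$

The function $\chi$ is nonnegative, continuous, and concave on $[0,v)$, and $\chi(0)=0$. It satisfies a version of (2.3) that tolerates an error in the function value.

**Lemma 2.2** (KL inequality with an inexact value). *In the setting of Definition 2.1, let $0<r<v$, $\varepsilon>0$, and $y\in U$ satisfy*

$$
\operatorname{dist}(0,\partial\Psi(y))\le\varepsilon,\qquad r-\varepsilon^2\le\Psi(y)-\Psi(\bar x)<v.
$$

*Then $\varepsilon\chi'(r)\ge1$.*

*Proof.* If $\varepsilon^2\ge r/2$, then $\varepsilon\sqrt{2/r}\ge1$. Otherwise $\Psi(y)-\Psi(\bar x)>r/2$, and (2.3) gives $\varepsilon\psi'(r/2)\ge1$ because $\psi'$ is nonincreasing. ∎

In substance, Lemma 2.2 is the KL property of $(y,\varepsilon)\mapsto\Psi(y)+\varepsilon^2$, for which see Xu et al. [8, Corollary 2.1]. Rules for separable sums were given by Li and Pong [11, Theorem 3.3] for power functions $\psi$, and by Wang and Wang [12, Theorem 3.8] for strictly concave $\psi$. The halving of the argument already appears in [12].

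## 3 Approximate Bregman Proximal Gradient Algorithm with Variable Metric Armijo Line Search

Fix $\lambda>0$ and a kernel $\phi$. At $x\in C$, the algorithm models $\Psi(u)-\Psi(x)$ by

$$
q_x(u):=\langle\nabla f(x),u-x\rangle+g(u)-g(x)+\frac1{2\lambda}\langle\nabla^2\phi(x)(u-x),u-x\rangle .
$$

The following conditions are in force from now on. Each is contained in [3, Assumptions 3.1, 3.2, 4.1, and 4.6(ii)].

**Assumption 3.1.**

1. The kernel $\phi$ is $\mathcal C^2$ and $\sigma$-strongly convex on $C$, where $\sigma>0$.
2. The function $f$ is proper, lower semicontinuous, and $\mathcal C^1$ on $C$. Its gradient is Lipschitz on each compact subset of $C$.
3. The function $g$ is proper, lower semicontinuous, and convex, and it is finite on $C$.
4. For each $x\in C$, the minimizer of $q_x$ over $\operatorname{cl}C$ lies in $C$.

Put $\mu:=\sigma/(2\lambda)$. The function $q_x$ is lower semicontinuous and $2\mu$-strongly convex, and $q_x(x)=0$. Thus the minimizer in the last condition exists and is unique.

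**Algorithm 1** (ABPG-VMA [3, Algorithms 1 and 2]). Choose $x^0\in C$, $c_1,\eta\in(0,1)$, $\delta>1$, and $t_{\max}\in[1,\infty)$. For $k=0,1,2,\dots$, perform the following steps.

1. *Subproblem.* Let $y^k$ minimize $q_{x^k}$ over $\operatorname{cl}C$. Put $d^k:=y^k-x^k$ and $m_k:=-q_{x^k}(y^k)$. Stop if $d^k=0$.
2. *Line search.* Call $t>0$ *acceptable* if $x^k+td^k\in C$ and
$$
\Psi(x^k+td^k)<\Psi(x^k)-c_1t\,m_k. \tag{3.1}
$$
If $1$ is not acceptable, let $t_k$ be the first acceptable number among $\eta,\eta^2,\dots$. Otherwise, start from $t=1$ and replace $t$ by $\min\{\delta t,t_{\max}\}$ as long as $t<t_{\max}$ and the new value is acceptable. In this case $t_k$ is the final value of $t$.
3. *Comparison.* Put $x^{k+1}:=y^k$ if $\Psi(y^k)<\Psi(x^k+t_kd^k)$, and $x^{k+1}:=x^k+t_kd^k$ otherwise.

## 4 Convergence Analysis

### 4.1 Properties of the Algorithm

We begin with the standard estimates for one iteration (cf. [3, 5]). Define

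$$
\begin{aligned}
w^k&:=\nabla f(y^k)-\nabla f(x^k)-\lambda^{-1}\nabla^2\phi(x^k)d^k,\\
R_k(t)&:=f(x^k+td^k)-f(x^k)-t\langle\nabla f(x^k),d^k\rangle .
\end{aligned}
$$

**Lemma 4.1** (One iteration). *Let $x^k\in C$. Then $w^k\in\partial\Psi(y^k)$ and $m_k\ge\mu\|d^k\|^2$. If $t\in(0,1]$ is not acceptable, then*

$$
R_k(t)\ge(1-c_1)\mu t\|d^k\|^2. \tag{4.1}
$$

*Proof.* The minimizer $y^k$ lies in the open set $C$, so $0\in\partial q_{x^k}(y^k)$. By (2.1), this means $w^k\in\partial\Psi(y^k)$. Strong convexity gives $m_k=q_{x^k}(x^k)-q_{x^k}(y^k)\ge\mu\|d^k\|^2$.

For $t\in(0,1]$ we have $x^k+td^k\in C$. If $t$ is not acceptable, the failure of (3.1) and the convexity of $g$ give

$$
\begin{aligned}
-c_1tm_k&\le\Psi(x^k+td^k)-\Psi(x^k)\\
&\le R_k(t)+t\bigl(\langle\nabla f(x^k),d^k\rangle+g(y^k)-g(x^k)\bigr)\le R_k(t)-tm_k,
\end{aligned}
$$

and (4.1) follows. ∎

If the algorithm stops, then $y^k=x^k$ and $w^k=0$, so it returns a stationary point. If $d^k\ne0$, then (4.1) fails for small $t$, because $R_k(t)=o(t)$. Backtracking therefore terminates, and so does expansion, since $\delta>1$ and $t_{\max}<\infty$. Thus $x^{k+1}\in C$ is well defined, and

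$$
\Psi(x^k)-\Psi(x^{k+1})\ge c_1t_km_k\ge c_1\mu t_k\|d^k\|^2>0. \tag{4.2}
$$

It remains to study infinite sequences of iterates.

### 4.2 Global Subsequential Convergence

Let $\bar x\in C$ be an accumulation point of an infinite sequence $\{x^k\}$ generated by Algorithm 1, and put

$$
r_k:=\Psi(x^k)-\Psi(\bar x).
$$

By (4.2) and the continuity of $\Psi$ at $\bar x$, the numbers $r_k$ decrease strictly to $0$. We show that, near $\bar x$, the decrease $r_k-r_{k+1}$ controls every quantity in the $k$th iteration. The proof is the classical inspection of the last rejected Armijo step.

**Lemma 4.2** (Local estimates). *Let $\rho>0$ satisfy $B(\bar x,2\rho)\subset C$. There is $b\ge1$ such that, with $\varepsilon_k:=b\sqrt{r_k-r_{k+1}}$, all sufficiently large $k$ with $x^k\in B(\bar x,\rho)$ satisfy $y^k\in B(\bar x,2\rho)$ and*

$$
\max\bigl\{\|d^k\|,\ \|x^{k+1}-x^k\|,\ \|w^k\|\bigr\}\le\varepsilon_k,\qquad \Psi(x^k)-\Psi(y^k)\le\varepsilon_k^2. \tag{4.3}
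$$

*Proof.* Let $L>0$ be both a Lipschitz constant of $\nabla f$ and a bound for $\lambda^{-1}\|\nabla^2\phi\|$ on $B(\bar x,2\rho)$. We consider only indices with $x^k\in B(\bar x,\rho)$.

If $t_k<1$, then $s:=t_k/\eta\le1$ is not acceptable. By (4.2),

$$
\|sd^k\|^2\le\frac{t_k\|d^k\|^2}{\eta}\le\frac{r_k}{\eta c_1\mu}\le\rho^2
$$

for large $k$. Then (2.2) gives $R_k(s)\le\frac L2s^2\|d^k\|^2$, and (4.1) forces $s\ge2(1-c_1)\mu/L$. Hence $t_k\ge\tau:=\min\{1,\,2\eta(1-c_1)\mu/L\}$ for large $k$, and (4.2) yields

$$
c_1\mu\tau\|d^k\|^2\le r_k-r_{k+1}.
$$

In particular, for large $k$ we have $y^k\in B(\bar x,2\rho)$, and so $\|w^k\|\le2L\|d^k\|$. Step 3 gives $\|x^{k+1}-x^k\|\le t_{\max}\|d^k\|$ and $\Psi(x^k)-\Psi(y^k)\le r_k-r_{k+1}$. Thus (4.3) holds with $b:=1+(t_{\max}+2L)/\sqrt{c_1\mu\tau}$. ∎

**Corollary 4.3** (Global subsequential convergence). *Every accumulation point $\bar x\in C$ of $\{x^k\}$ is stationary.*

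*Proof.* Along a subsequence with $x^k\to\bar x$, (4.3) gives $y^k\to\bar x$ and $w^k\to0$. Passing to the limit in $w^k-\nabla f(y^k)\in\partial g(y^k)$ gives $-\nabla f(\bar x)\in\partial g(\bar x)$. ∎

### 4.3 Global Convergence

We can now prove the main theorem. Case (b), together with the case of finite termination settled in Section 4.1, contains [3, Theorem 4.9].

**Theorem 4.4** (Global convergence). *Let Assumption 3.1 hold, and let $\{x^k\}$ be an infinite sequence generated by Algorithm 1. Assume one of the following:*

- (a) *$\Psi$ has the KL property at some accumulation point $\bar x\in C$ of $\{x^k\}$;*
- (b) *$\Psi$ is a level-bounded KL function, and all accumulation points of $\{x^k\}$ lie in $C$.*

*Then $\sum_{k=0}^\infty\|x^{k+1}-x^k\|<\infty$, and $\{x^k\}$ converges to a stationary point.*

*Proof.* In case (b), the sequence is bounded by (4.2), so it has an accumulation point in $C$. The KL property holds there by (2.1). It therefore suffices to treat case (a).

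Take $U$, $v$, and $\psi$ from Definition 2.1. Choose $\rho>0$ so that $B(\bar x,2\rho)\subset C\cap U$ and $\Psi<\Psi(\bar x)+v$ on this ball. Let $N$ be such that the conclusions of Lemma 4.2 hold whenever $k\ge N$ and $x^k\in B(\bar x,\rho)$. For these $k$, Lemma 2.2 applies with $(r,\varepsilon,y)=(r_k,\varepsilon_k,y^k)$ and gives

$$
\varepsilon_k\chi'(r_k)\ge1. \tag{4.4}
$$

Since $\chi$ is concave, it follows that

$$
\|x^{k+1}-x^k\|\le\varepsilon_k\le\varepsilon_k^2\chi'(r_k)=b^2\chi'(r_k)(r_k-r_{k+1})\le b^2\bigl(\chi(r_k)-\chi(r_{k+1})\bigr). \tag{4.5}
$$

Put $E_k:=\|x^k-\bar x\|+b^2\chi(r_k)$. If $k\ge N$ and $E_k\le\rho$, then (4.5) applies and gives $E_{k+1}\le E_k$. A subsequence of $\{E_k\}$ tends to $0$, so from some index on, $E_k$ is at most $\rho$ and decreases to $0$. Hence $x^k\to\bar x$, and summing (4.5) gives

$$
\sum_{j=k}^\infty\|x^{j+1}-x^j\|\le b^2\chi(r_k) \tag{4.6}
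$$

for all large $k$. The limit is stationary by Corollary 4.3. ∎

This completes the proof of the main result. We close with two by-products. The first is the rate theorem [3, Theorem 4.10], whose form goes back to Attouch and Bolte [15]. It follows from (4.4) and (4.6). A bound similar to (4.6), with $r_{k-1}$ in place of $r_k$, is given in [5, Theorem 2].

**Theorem 4.5** (Convergence rates). *In the setting of Theorem 4.4, let the KL property hold at the limit $\bar x$ with $\psi(s)=cs^{1-\theta}$, where $c>0$ and $\theta\in[0,1)$.*

1. *The case $\theta=0$ cannot occur for an infinite sequence. That is, it forces finite termination.*
2. *If $0<\theta\le1/2$, then $\|x^k-\bar x\|=O(\gamma^k)$ for some $\gamma\in(0,1)$.*
3. *If $1/2<\theta<1$, then $\|x^k-\bar x\|=O\bigl(k^{-(1-\theta)/(2\theta-1)}\bigr)$.*

*Proof.* Let $k$ be large. We have $\Psi(y^k)\ge\Psi(x^{k+1})>\Psi(\bar x)$ and $y^k\to\bar x$. If $\theta=0$, then (2.3) gives $c\|w^k\|\ge1$, contradicting $w^k\to0$.

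Otherwise, put $\vartheta:=\max\{\theta,1/2\}$. Then $\chi(s)=O(s^{1-\vartheta})$ and $\chi'(s)=O(s^{-\vartheta})$ as $s\downarrow0$. By (4.6) and (4.4), there is $a\in(0,1)$ such that

$$
\|x^k-\bar x\|=O(r_k^{1-\vartheta}),\qquad r_k-r_{k+1}\ge a\,r_k^{2\vartheta}.
$$

If $\theta\le1/2$, then $r_{k+1}\le(1-a)r_k$, which proves the second claim. If $\theta>1/2$, the convexity of $s\mapsto s^{1-2\theta}$ gives

$$
r_{k+1}^{1-2\theta}-r_k^{1-2\theta}\ge(2\theta-1)r_k^{-2\theta}(r_k-r_{k+1})\ge(2\theta-1)a .
$$

Thus $r_k=O(k^{-1/(2\theta-1)})$, which proves the third claim. ∎

The second by-product is that the comparison in Step 3, on which the proofs in [3, 5] rely, can be omitted. In particular, the argument covers ABPG [2, Algorithm 1] with $g\not\equiv0$, a case that [3] describes as unsettled. In our notation, ABPG takes $t_{\max}=1$ and $x^{k+1}=x^k+t_kd^k$. It uses (3.1) with a non-strict inequality and with $m_k$ replaced by

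$$
\tilde m_k:=m_k+\frac1{2\lambda}\langle\nabla^2\phi(x^k)d^k,d^k\rangle=-\langle\nabla f(x^k),d^k\rangle-g(y^k)+g(x^k).
$$

**Corollary 4.6** (Convergence without the comparison). *Theorem 4.4 remains true if Step 3 is replaced by $x^{k+1}:=x^k+t_kd^k$. It also holds for ABPG.*

*Proof.* Let $M_k\in\{m_k,\tilde m_k\}$ be the quantity used in the line search. Lemma 4.1 and (4.2) hold with $M_k$ in place of $m_k$, by the same proofs, whether or not (3.1) is strict. The comparison was needed only for the second inequality in (4.3). For the indices considered there, (2.2), (4.2), and $t_k\ge\tau$ give

$$
\Psi(x^k)-\Psi(y^k)=\tilde m_k-R_k(1)\le M_k+L\|d^k\|^2\le\frac{1+L/\mu}{c_1\tau}\,(r_k-r_{k+1}).
$$

Hence (4.3) holds after $b$ is enlarged, and the proofs of Corollary 4.3 and Theorem 4.4 apply unchanged. ∎

## 5 Conclusion

We have derived the global convergence theorem of Fujiki et al. from Armijo estimates on one ball and the telescoping inequality (4.5). Replacing $\psi$ by $\chi$ eliminates the recursion (1.2). The monotonicity of $E_k$ then takes the place of the compactness and uniformization arguments of [3] and of the joint induction of [5]. The hypotheses are weaker as well: one accumulation point in $C$ with the KL property suffices, and the comparison step is optional. As in [3], convergence to points on the boundary of $C$ is not addressed.
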